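# The Limits of Averaging for Least Squares Regression: an exact law for mini-batching, model averaging, and depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much serial depth can be saved by averaging in streaming least squares regression. In each round, $P$ machines compute an *arbitrary* bounded statistic of $k$ samples each, and about $d$ numbers are averaged, where $d$ is the dimension. The averages are known up to their sampling error. Mini-batching is the case $k=1$, and model averaging with any local solver is the general case.

For Gaussian covariates with a fixed condition number and $d\to\infty$, we show that a round is worth exactly
$$D=\Big\lfloor \frac{\log P}{\log(d/k)}\Big\rfloor$$
iterations of conjugate gradient on the population loss, whenever the ratio has a non-integer limit. That is, on every finite spectral profile, the minimax excess risk after $T$ rounds converges to the risk of conjugate gradient after $TD$ iterations.

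Two consequences concern mini-batching. No scheme gains anything by raising the batch size from $d^{1.01}$ to $d^{1.99}$. Yet the depth of full-batch gradient methods is not a barrier: at batch size $d^{D+0.01}$, an explicit reweighting of single-sample gradients divides the depth of conjugate gradient by $D$. For general covariates, we show that a round is worth $k$ iterations when the number of machines is unlimited and sums are exact.

The lower bounds assume neither gradient access nor a span condition, and all machines sample from the same distribution.

## 1 Introduction and Problem Setup

Parallel training relies on averaging. Machines compute on their own samples, the results are averaged, and the process repeats. The number of repetitions, or *depth*, limits the running time however much hardware is available.

Jain, Kakade, Kidambi, Netrapalli and Sidford (2018) studied the tradeoff between work and depth for stochastic gradient descent (SGD) on least squares. They identified a batch size $b_{\rm thresh}$ up to which mini-batching gives a near-linear speedup, and they nearly matched the depth of batch gradient descent. They also bounded the risk of model averaging, where additional machines help the variance much more than the bias. Their motivating question was how stochastic approximation is best parallelized.

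An analysis of gradient averaging cannot settle that question. A machine holds samples, and it can compute far more than gradients from them. It may solve a local problem, form higher moments, or evaluate a statistic designed to be useful several rounds later. This paper allows all such choices and computes the best achievable risk.

### 1.1 Problem Setup and Notations

Samples $(x,y)\in\mathbb R^d\times\mathbb R$ are independent draws from an unknown distribution. Let
$$L(w)=\tfrac12\mathbb E(y-\langle w,x\rangle)^2,\qquad H=\mathbb E[xx^\top],\qquad w^*=\arg\min L .$$
The *error* of $w$ is $\|w-w^*\|_H^2=2(L(w)-L(w^*))$, where $\|u\|_H^2=u^\top Hu$. We write $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{KL}$ for relative entropy.

#### 1.1.1 Assumptions

The constants $\kappa>1$, $\sigma>0$ and $\Gamma$ do not depend on $d$.

- **(A1) Normalization:** $I\preceq H\preceq\kappa I$ and $\|w^*\|_H\le1$.
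- **(A2) Gaussian instance:** $x\sim N(0,H)$ and $y=\langle w^*,x\rangle+\epsilon$, with independent $\epsilon\sim N(0,\sigma^2)$.
- **(A3) General instance:** every linear functional of $(x,y)$ with unit norm has $L^q$ norm at most $\Gamma\sqrt q$, for all $q\ge2$.

We always assume (A1). Assumption (A3) permits mis-specified models. It contains (A2) when $\Gamma^2\ge\kappa+1+\sigma^2$. For Gaussian instances, the threshold $b_{\rm thresh}$ of Jain et al. is of order $d$.

#### 1.1.2 Important Quantities

Let $(\lambda_i,u_i)$ be the eigenpairs of $H$. The *spectral profile* $\nu=\sum_i\lambda_i\langle w^*,u_i\rangle^2\delta_{\lambda_i}$ records how the error of $w=0$ is distributed over the spectrum. After $n$ iterations with exact gradients, conjugate gradient has error
$$\mathrm{CG}_n(\nu)=\min_{\deg\chi\le n,\ \chi(0)=1}\int\chi(\lambda)^2\,d\nu(\lambda).$$
Its worst case under (A1) is the Chebyshev value
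$$\mathrm{Ch}_n(\kappa)=\cosh\Big(n\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{-2}.$$

#### 1.1.3 Averaging Schemes

An *averaging scheme* has $T$ rounds, $P$ machines, $k$ samples per machine and bandwidth $S$. In each round it chooses measurable functions
$$\phi_1,\dots,\phi_S:(\mathbb R^{d+1})^k\to[-1,1],$$
using its own randomness and all earlier answers. It then receives answers $a_1,\dots,a_S$ with
$$|a_i-\mathbb E\phi_i|\le P^{-1/2}.\tag{1}$$
After round $T$ it outputs $\hat w$. Computation and memory are unlimited. Its *risk* on an instance is the supremum of $\mathbb E\|\hat w-w^*\|_H^2$ over answering rules that obey (1).

This is the statistical query model with $k$-sample queries. It describes algorithms that rely on an average only through its closeness to the mean. Actual averages over $P$ machines obey (1) with high probability, up to a factor $\log d$. That factor is immaterial below, so our algorithms also work with actual averages. Our lower bound needs no elaborate answering rule: it holds when each answer is the mean plus independent Gaussian noise.

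Some limit on bandwidth is necessary, since with about $d^2$ numbers one can average the normal equations. We study $S=d^{1+o(1)}$, which allows, for example, polylogarithmically many vectors per round.

Throughout, $T$ is fixed, $d\to\infty$, and
$$k=d^{\alpha+o(1)},\qquad P=d^{\beta+o(1)},\qquad 0\le\alpha<1,\qquad\beta>0.\tag{2}$$

*Goal:* We seek the limiting minimax risk as a function of $T,\alpha,\beta$ and the spectral profile.

### 1.2 This Paper's Contributions

- We compute this limit for Gaussian instances (Theorem 1). It yields the exact number of rounds needed to reach a given accuracy (Corollary 2).
- We prove the lower bound for every averaging scheme. In particular, no local solver improves on the exponent achieved by averaging short runs of SGD with very large step sizes (Lemma 3).
- We give a mini-batch method that uses one gradient per sample and has smaller depth than conjugate gradient (Lemma 4).
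- We show that this last speedup depends on the law of the covariates. For general instances, unlimited machines make a round worth exactly $k$ iterations, even with exact sums (Theorem 5).

| Work | Algorithms covered | Data | Result on depth |
|---|---|---|---|
| Jain et al. (2018) | SGD with averaging | i.i.d. regression | Upper bound near that of gradient descent |
| Arjevani and Shamir (2015) | Span-restricted, when $T>1$ | Different objectives on different machines | Lower bound of order $\sqrt\kappa\log(1/\varepsilon)$ |
| Morwani et al. (2026) | Heavy ball, accelerated SGD | i.i.d. Gaussian | Speedup saturates at depth $\sqrt\kappa$ |
| Novoselov et al. (2026) | Gradient queries | Randomly masked quadratics | Minimax risk up to $\log^2P$ |
| This paper | All averaging schemes | i.i.d. Gaussian | Exactly $\lceil n_\varepsilon/D\rceil$ rounds |

**Table 1.** Results on the depth of quadratic minimization. Here $n_\varepsilon$ is the worst-case number of conjugate gradient iterations needed for error $\varepsilon$. The models differ, as discussed in Section 2.

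*Paper organization:* Section 2 reviews earlier work, Section 3 states the results, and Section 4 describes the lower bound argument. Complete proofs appear in the appendix.

## 2 Related Work

*Mini-batching and momentum:* Following Jain et al. (2018), the useful range of batch sizes has been studied for faster methods. Garg and Dereziński (2026) show that classical momentum gives a speedup proportional to the batch size until it saturates. Morwani et al. (2026) prove lower bounds for heavy ball and accelerated SGD with Gaussian covariates. These methods average unweighted gradients, so their large-batch limit is a deterministic first-order method. Algorithm 2 has a faster limit.

*Oracle models and optimality:* Lower bounds for quadratic minimization by gradient queries go back to Nemirovsky and Yudin (1983). See Braverman et al. (2020) and Shamir (2026) for randomized algorithms. Woodworth et al. (2021) treat local gradient steps with intermittent communication. Novoselov et al. (2026) treat interpolating problems, including quadratics, up to a squared logarithm of the number of machines. These works restrict access to the data and allow unlimited messages. Our model allows arbitrary local access and restricts aggregation, so the two are incomparable. The logarithmic dependence on the number of machines is the quantity we determine.

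*Communication lower bounds:* Arjevani and Shamir (2015) prove multi-round bounds under a structural assumption on the algorithm, and a one-round bound without it. They ask for multi-round bounds without such assumptions. They also point out that their constructions do not cover randomly partitioned data. Theorems 1 and 5 address both points when machines draw i.i.d. samples and communicate by averaging.

*Statistical queries:* The model is due to Kearns (1998). Its $k$-sample version is studied by Blum, Kalai and Wasserman (2003) and by Feldman and Ghazi (2017). Chu et al. (2006) use statistical queries to describe parallel learning. Feldman, Guzmán and Vempala (2017) develop query algorithms for convex optimization, and we use their random rotation method for averaging vectors. Smith, Thakurta and Upadhyay (2017) study the need for interaction under restricted oracles. Dagan and Feldman (2020) prove lower bounds for non-interactive learning.

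*Origins of the techniques:* The lower bound adapts an idea of Viola and Wigderson (2009) for pointer jumping: fix a message, then run the protocol on many alternatives for an input that the message does not depend on. In the Gaussian problem every answer depends on every hidden input, and Lemmas 6 and 9 remove this obstacle. Lemma 6 is in the spirit of the entropy-based decompositions of Austin (2018). Products over independent samples were used to estimate polynomials in a covariance by Kong and Valiant (2018). Reweighting moments by complex exponentials appears in Fourier PCA (Goyal, Vempala and Xiao, 2014).

## 3 Main Results

**Theorem 1.** *Assume (2), let $D=\lfloor\beta/(1-\alpha)\rfloor$, and suppose that $\beta/(1-\alpha)$ is not an integer. Let $2D(d+1)\le S\le d^{1+o(1)}$. For every finitely supported probability measure $\nu$ on $[1,\kappa]$,*
$$\lim_{d\to\infty}\ \inf_{\text{schemes}}\ \sup_{\substack{\text{Gaussian instances}\\ \text{with profile }\nu}}\ \mathrm{risk}\;=\;\mathrm{CG}_{TD}(\nu).$$
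*If the supremum is over all Gaussian instances, the limit is $\mathrm{Ch}_{TD}(\kappa)$.*

*The lower bounds also hold when $\beta/(1-\alpha)$ is an integer. They hold for every bandwidth $S\le d^{1+\varsigma}$ with*
$$\varsigma\,TD<1\qquad\text{and}\qquad 0<\varsigma<(D+1)(1-\alpha)-\beta.\tag{3}$$

When $\alpha+\beta>1$, the statistical error $\sigma^2d/(Pk)$ tends to zero. The limit in Theorem 1 is then entirely bias, caused by the shortage of rounds.

**Corollary 2.** *In the setting of Theorem 1, let $D\ge1$, and let $\varepsilon\in(0,1)$ differ from all the values $\mathrm{Ch}_n(\kappa)$. Put*
$$n_\varepsilon=\min\{n:\mathrm{Ch}_n(\kappa)<\varepsilon\}\approx\tfrac14\sqrt\kappa\,\log(4/\varepsilon).$$
*For all large $d$, the least number of rounds that guarantees risk at most $\varepsilon$ on all Gaussian instances is $\lceil n_\varepsilon/D\rceil$.*

*Effect of the batch size:* For $k=1$, the batch size is $b=P$ and the optimal depth is $\lceil n_\varepsilon/\lfloor\log_db\rfloor\rceil$. Beyond $b_{\rm thresh}$, depth therefore falls in a staircase. Halving the depth of conjugate gradient requires roughly squaring the batch size, and a threefold reduction requires cubing it.

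*Effect of local computation:* If a round uses $Pk=d^{1+o(1)}$ samples, then $D=1$. In this work-efficient regime, no local computation improves on one conjugate gradient iteration per round, even with $d^{0.99}$ samples per machine.

*One-shot model averaging:* For $T=1$, reaching error $\varepsilon$ takes $(d/k)^{n_\varepsilon+o(1)}$ machines, whatever estimator they compute. Averaging alone can thus remove the bias, but at a cost exponential in $\sqrt\kappa$.

### 3.1 Attaining the Bound via Model Averaging and Reweighted Mini-Batches

Both algorithms take an integer $D\ge1$ and step sizes $\gamma_1,\dots,\gamma_{TD}\in[0,1]$. Write $\chi(\lambda)=\prod_j(1-\gamma_j\lambda)$, and let $\chi_t$ be the product of the $t$-th group of $D$ factors. Both start at $w_0=0$. Let $\Pi$ be the projection onto the ball of radius $1+\kappa^{TD}$ about the origin. Vectors are averaged coordinatewise after a random rotation and clipping (Lemma 11).

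> **Algorithm 1: Large-step model averaging.** For $t=1,\dots,T$:
> 1. Each machine starts at $w_{t-1}$ and takes $D$ SGD steps, using disjoint batches of size $\lfloor k/D\rfloor$ and the $t$-th group of step sizes.
> 2. Average the final local iterates and apply $\Pi$ to obtain $w_t$.

**Lemma 3.** *If $D\le k$ and $D(1-\alpha)<\beta$, then Algorithm 1 has risk $\int\chi^2d\nu+o(1)$, uniformly over instances satisfying (A1) and (A3).*

The optimal step sizes are of constant order, whereas the divergence threshold of Jain et al. for these batches is at most $2k/d$. The local runs are therefore unstable, with squared norm up to order $(d/k)^D$. Their mean follows batch gradient descent, and $P\gg(d/k)^D$ machines recover that mean.

A machine with one sample cannot take several independent steps. For Gaussian covariates, the norm of the sample provides a substitute. If $g=(\langle w,x\rangle-y)x$ is the stochastic gradient at $w$, then
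$$\rho(\theta):=\frac{\mathbb E[e^{\mathrm i\theta\|x\|^2/2}\,g]}{\mathbb E[e^{\mathrm i\theta\|x\|^2/2}]}=(I-\mathrm i\theta H)^{-1}\nabla L(w).\tag{4}$$
Finite differences in $\theta$ give $H^j\nabla L(w)$ for several $j$ within a single round.

> **Algorithm 2: Reweighted mini-batch SGD.** For $t=1,\dots,T$:
> 1. At $w_{t-1}$, average the numerator and denominator of (4) for $\theta=l/\sqrt d$, $l=0,\dots,D-1$. Call the ratios $\hat\rho_l$.
> 2. For $0\le j<D$, set $z_j=\mathrm{Re}\Big[\dfrac{d^{j/2}}{j!\,\mathrm i^j}\sum_{l=0}^j(-1)^{j-l}\dbinom jl\hat\rho_l\Big]$.
> 3. Write $\chi_t(\lambda)=1+\sum_{j<D}c_j\lambda^{j+1}$, and set $w_t=\Pi\big(w_{t-1}+\sum_{j<D}c_jz_j\big)$.

**Lemma 4.** *If $D<\beta$, then Algorithm 2 uses $k=1$ and $S=2D(d+1)$, and has risk $\int\chi^2d\nu+o(1)$, uniformly over Gaussian instances.*

### 3.2 Exact Sums and the Role of Gaussian Covariates

For general instances we can drop both the tolerance (1) and the limit on the number of machines. In an *exact scheme*, any number of machines each map $k$ fresh samples to an element of a finite abelian group of size at most $2^B$. The scheme receives the exact sum. The maps are arbitrary, and may depend on the machine and on earlier sums. This includes every fixed-point all-reduce whose result occupies $B$ bits.

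**Theorem 5.** *Fix $k$, $T$ and a finitely supported probability measure $\nu$ on $[1,\kappa]$. Let $\Gamma$ be a sufficiently large constant depending on $\nu$, and let $d\log^2d\le B\le d^{1+o(1)}$. Over instances with profile $\nu$ satisfying (A1) and (A3), the minimax expected error of exact schemes converges to $\mathrm{CG}_{Tk}(\nu)$. The lower bound holds even for noiseless labels.*

An exact scheme with $B=O(S\log d)$ can simulate an averaging scheme. Theorems 1 and 5 and Lemma 3 therefore show that, for general instances, a round of averaging is worth $\min\{k,D\}$ iterations.

## 4 Proof Outline

*From regression to a chain of rotations:* We put the profile in tridiagonal form and replace each coordinate by a block of dimension $m$, proportional to $d$. Consecutive blocks are linked by independent random rotations $W_1,\dots,W_K$. Block $j$ of $w^*$ is then a multiple of $W_j\cdots W_1e_1$. Beating $n$ iterations of conjugate gradient requires correlating with one of these vectors for some $j>n$.

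The data can be generated from noisy measurements of the rotations. Fix $s>0$. For $R\in SO(m)$, let $\mu_R$ be the law of $k$ independent pairs $(g,Rg+s\xi)$, where $g,\xi\sim N(0,I_m)$ are independent. For $W=(W_1,\dots,W_K)$, put $\mu_W=\bigotimes_j\mu_{W_j}$, and write $\mu_W\phi$ for the mean of $\phi$ under $\mu_W$. Let $\mathsf h$ denote Haar measure on any product of copies of $SO(m)$.

*Concentration after conditioning:* Under $\mathsf h$, the mean of a bounded statistic fluctuates by about $\sqrt{k/m}$. After a few rounds, however, the scheme has conditioned on an exponentially rare event, and on that event the fluctuations may be large. The next lemma restores concentration at the price of squaring the event's probability. Here $\eta=C_0k/(s^2m)$, where $C_0$ is the universal constant of Section A.1.

**Lemma 6.** *Let $\Lambda\ge1$, and let $A\subseteq SO(m)^K$ satisfy $\mathsf h(A)\ge e^{-E}$. There is $A'\subseteq A$ with $\mathsf h(A')\ge e^{-2E-1}$ such that, for $W$ uniform on $A'$ and every $\phi$ with $|\phi|\le1$,*
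$$\Pr\big(|\mu_W\phi-\mathbb E\,\mu_W\phi|>4\sqrt{\eta\Lambda}\big)\le2e^{-\Lambda}.$$

*Trading rotations for rounds:* We run many copies of the scheme, with different values of $W_1$ and the same remaining rotations. By Lemma 6, each first-round query splits into a part common to all copies and a remainder smaller by a factor of about $\sqrt{k/m}$. The means of the common parts are guessed once, at negligible cost per copy.

Repeating this for $D$ rotations leaves first-round answers that fluctuate by about $(k/m)^{(D+1)/2}$. This is below $P^{-1/2}$, so the round can be deleted. Deleting all $T$ rounds uses $TD$ rotations and gives the following.

**Lemma 7.** *Assume (2) and (3), with $D=\lfloor\beta/(1-\alpha)\rfloor$ and $m=\Theta(d)$. Fix $K>TD$ and draw $W\sim\mathsf h$. A procedure makes $T$ rounds of at most $S\le d^{1+\varsigma}$ queries with $|\phi|\le1$. Each is answered by $\mu_W\phi$ plus independent $N(0,\tau^2)$ noise, where $\tau=P^{-1/2}/\log d$. If its output satisfies $\|\hat u\|\le1$, then $\langle\hat u,W_K\cdots W_1e_1\rangle\to0$ in probability.*

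## 5 Concluding Remarks

For Gaussian least squares, mini-batching, model averaging and all combinations of them obey one law, with conjugate gradient iterations as the unit of progress.

The results have three limitations. First, $\kappa$ and $T$ are fixed as $d$ grows, and the proof does not reach condition numbers polynomial in $d$. Second, the bandwidth in (3) is in general far below $d^2$. Third, Theorem 1 does not cover schemes that exploit digits of an average below its sampling error. Theorem 5 covers such schemes, but uses non-Gaussian covariates. It remains open whether the law persists when any of these restrictions is removed.

## A Appendix

The appendix is arranged as follows.

- Section A.1 records standard facts.
- Section A.2 proves Lemma 6.
- Section A.3 proves Lemma 7.
- Section A.4 analyzes the two algorithms.
- Section A.5 proves the main results.

### A.1 Notations and Standard Facts

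Equip $SO(m)^K$ with the distance $\|W-W'\|_F=(\sum_j\|W_j-W_j'\|_F^2)^{1/2}$. There is a universal constant $C_0$ such that the following hold for all $m\ge3$ and $K\ge1$.

**(F1)** Every probability measure $\pi$ has a coupling $(W,W')$ with $\mathsf h$ such that $\mathbb E\|W-W'\|_F^2\le(2C_0/m)\,\mathrm{KL}(\pi\|\mathsf h)$.

**(F2)** If $F$ is $1$-Lipschitz and $t\ge0$, then $\mathsf h(F\ge\mathbb EF+t)\le e^{-mt^2/C_0}$.

Both follow from the Ricci curvature bound $(m-2)/4$, through the Bakry–Émery criterion (Anderson, Guionnet and Zeitouni, 2010, Section 4.4) and the theorem of Otto and Villani (2000).

We also use the following consequence of the Cauchy–Schwarz inequality.

**(F3)** If $X\sim N(a,\tau^2I)$, $X'\sim N(a',\tau^2I)$ and $0\le f\le1$, then
$$\mathbb Ef(X')\ge(\mathbb Ef(X))^2\,e^{-\|a-a'\|^2/\tau^2}.$$
Indeed, the likelihood ratio has second moment $e^{\|a-a'\|^2/\tau^2}$.

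For a set $A$ of positive measure, $\mu_A$ denotes the average of $\mu_W$ over $W$ uniform on $A$. We write $\bar\mu$ for the average over $W\sim\mathsf h$.

### A.2 Proof of Lemma 6

Conditioning on the vectors $g$ gives $\mathrm{KL}(\mu_W\|\mu_{W'})=k\|W-W'\|_F^2/(2s^2)$. By joint convexity of relative entropy and (F1), every set $C$ of positive measure satisfies
$$\mathrm{KL}(\mu_C\|\bar\mu)\le\eta\log\frac1{\mathsf h(C)}.$$
Define $\Psi(C)=\mathrm{KL}(\mu_C\|\bar\mu)-2\eta\log(1/\mathsf h(C))$. Then
$$-2\eta\log\frac1{\mathsf h(C)}\le\Psi(C)\le-\eta\log\frac1{\mathsf h(C)}.\tag{5}$$
Choose $A'\subseteq A$ whose value $\Psi(A')$ is within $\eta e^{-\Lambda}$ of the supremum over subsets of $A$ of positive measure. Since $\Psi(A')\ge\Psi(A)-\eta$, inequality (5) gives $\log(1/\mathsf h(A'))\le2E+1$.

Fix $\phi$, and put $t=4\sqrt{\eta\Lambda}$. Let
$$C=\{W\in A':\mu_W\phi>\mu_{A'}\phi+t\},\qquad q=\mathsf h(C)/\mathsf h(A')<1.$$
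Suppose that $q>e^{-\Lambda}$. Since $\mu_{A'}=q\mu_C+(1-q)\mu_{A'\setminus C}$,
$$q\Psi(C)+(1-q)\Psi(A'\setminus C)=\Psi(A')+\mathcal I-2\eta\,\mathrm{ent}(q).$$
Here $\mathrm{ent}(q)\le q\log(e/q)$ is the binary entropy, and
$$\mathcal I=q\,\mathrm{KL}(\mu_C\|\mu_{A'})+(1-q)\,\mathrm{KL}(\mu_{A'\setminus C}\|\mu_{A'}).$$
Pinsker's inequality gives $\mathcal I\ge qt^2/2=8q\eta\Lambda$. The choice of $A'$ gives
$$\mathcal I\le2\eta\,\mathrm{ent}(q)+\eta e^{-\Lambda}\le2\eta q(1+\Lambda)+\eta q\le5q\eta\Lambda.$$
This is a contradiction, so $q\le e^{-\Lambda}$. Applying the same argument to $-\phi$ completes the proof. ∎

### A.3 Lemmas for Eliminating Rotations and Rounds

We work under the hypotheses of Lemma 7, along any infinite sequence of dimensions. Choose $\varsigma'>\varsigma$ with $\varsigma'TD<1$, and put
$$r=\lceil m^{\varsigma'}\rceil,\qquad\Lambda=\log^2m,\qquad\delta=8\sqrt{\eta\Lambda}=m^{-(1-\alpha)/2+o(1)}.$$
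By (3),
$$r^{TD}=o(m),\qquad S\log m=o(mr),\qquad S\delta^{2(D+1)}/\tau^2=o(m).\tag{6}$$

The induction follows several vectors at once. A *chaser of type $(K,t,\ell)$ and width $p$* consists of a fixed matrix $O\in\mathbb R^{m\times p}$ with orthonormal columns and a procedure with these properties:

- It makes $t$ rounds of at most $pS$ queries to $\mu_W$, where $W\sim\mathsf h$ on $SO(m)^K$. Each answer carries independent $N(0,\tau^2)$ noise.
- Its first-round queries satisfy $|\phi|\le\delta^\ell$, and its later queries satisfy $|\phi|\le1$.
- It outputs $\hat U\in\mathbb R^{m\times p}$ with $\|\hat U\|_F^2\le p$.

It *wins at level $c$* if $\langle\hat U,W_K\cdots W_1O\rangle\ge cp$. A sequence of chasers is *viable* if, for some constant $c>0$, it wins at level $c$ with probability at least $e^{-o(mp)}$.

Given a viable chaser, we can fix its internal randomness without lowering its winning probability. Let $f(W)$ then be its probability of winning given $W$. Choose $1\le E=o(mp)$ with $\mathbb Ef\ge2e^{-E}$. Then
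$$A=\{W:f(W)\ge e^{-E}\}\qquad\text{satisfies}\qquad\mathsf h(A)\ge e^{-E}.\tag{7}$$

**Lemma 8.** *Let $O\in\mathbb R^{m\times p}$ have orthonormal columns, and suppose $pr=o(m)$. Let $\mathcal E$ be a set of tuples $(R_1,\dots,R_r,W')\in SO(m)^r\times SO(m)^{K-1}$ of measure $e^{-o(mpr)}$. Then there are $R_1,\dots,R_r$ and a matrix $O'\in\mathbb R^{m\times pr}$ with orthonormal columns such that*
$$\big\|[R_1O,\dots,R_rO]-O'\big\|_F=o(\sqrt{pr}),$$
*and the section $\{W':(R_1,\dots,R_r,W')\in\mathcal E\}$ has measure $e^{-o(mpr)}$.*

*Proof.* Let $Y=[R_1O,\dots,R_rO]$, and let $F$ be its distance from the set of matrices with orthonormal columns. The function $F$ is $1$-Lipschitz in $(R_1,\dots,R_r)$. In terms of the singular values $s_i$ of $Y$,
$$F^2=\sum_i(s_i-1)^2\le\|Y^\top Y-I\|_F^2.$$
Under Haar measure the right side has mean $r(r-1)p^2/m$, so $\mathbb EF=o(\sqrt{pr})$.

By (F2), the event $F>\mathbb EF+\zeta\sqrt{pr}$ has probability at most $e^{-\zeta^2mpr/C_0}$. If $\zeta\to0$ slowly enough, this is at most half the measure of $\mathcal E$. Remove this event from $\mathcal E$ and apply Fubini's theorem. ∎

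**Lemma 9 (Eliminating a rotation).** *Let $K\ge2$, $t\ge1$ and $pr=o(m)$. A viable chaser of type $(K,t,\ell)$ and width $p$ yields a viable chaser of type $(K-1,t,\ell+1)$ and width $pr$.*

*Proof.* Take $f,E,A$ as in (7). Let $\phi_1,\dots,\phi_N$ be the first-round queries, where $N\le pS$. Write $W=(W_1,W')$, and write $(z_1,z')$ for the corresponding parts of a sample. Define
$$h_i(R,z')=\int\phi_i(z_1,z')\,\mu_R(dz_1),\qquad\text{so that}\qquad\mu_{(R,W')}\phi_i=\mu_{W'}h_i(R,\cdot).$$

*Step 1: choosing alternatives for $W_1$.* Consider those $W'$ for which the section $\{R:(R,W')\in A\}$ has measure at least $e^{-E}/2$. They form a set of measure at least $e^{-E}/2$. Fix such a $W'$, and apply Lemma 6 to its section. This gives a subset of measure at least $e^{-2E-3}$.

Draw $R_1,\dots,R_r$ independently and uniformly from this subset. For each fixed $z'$, the conclusion of Lemma 6 applies to the function $\phi_i(\cdot,z')/\delta^\ell$. Hence, for all $a$ and $i$,
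$$\Pr\big(|h_i(R_a,z')-h_i(R_1,z')|>\delta^{\ell+1}\big)\le4e^{-\Lambda}.$$
Integrate over $z'\sim\mu_{W'}$, sum over $a$ and $i$, and use Markov's inequality. With probability at least $1/2$ over $R_1,\dots,R_r$,
$$\mu_{W'}\big\{z':|h_i(R_a,z')-h_i(R_1,z')|>\delta^{\ell+1}\big\}\le8rNe^{-\Lambda}\quad\text{for all }a,i.\tag{8}$$

Let $\mathcal E$ be the set of all $(R_1,\dots,R_r,W')$ that satisfy (8) and have $(R_a,W')\in A$ for every $a$. We have shown that
$$\mathsf h(\mathcal E)\ge\tfrac14e^{-E-r(2E+3)}=e^{-o(mpr)}.$$
Fix $R_1,\dots,R_r$ and $O'$ by Lemma 8, and let $\mathcal E'$ be the resulting section.

*Step 2: guessing the common part.* Put $\omega=\tau/\sqrt{rN}$. Partition $[-1,1]^N$ into $e^{O(N\log m)}$ cubes of side at most $\omega$. By (6), $N\log m=o(mpr)$. There are therefore numbers $b_1,\dots,b_N$ and a set $\mathcal E''\subseteq\mathcal E'$ of measure $e^{-o(mpr)}$ on which
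$$|\mu_{(R_1,W')}\phi_i-b_i|\le\omega\quad\text{for all }i.\tag{9}$$

*Step 3: the new chaser.* Its hidden input is $W'$ and its frame is $O'$. It runs $r$ copies of the old chaser. Let $\psi_{a,i}$ be the function $h_i(R_a,\cdot)-h_i(R_1,\cdot)$, clipped to $[-\delta^{\ell+1},\delta^{\ell+1}]$.

In the first round, the new chaser queries every $\psi_{a,i}$. It adds $b_i$ to the answer and gives the result to copy $a$ as the answer to $\phi_i$. In later rounds, it replaces a query $\phi$ of copy $a$ by $z'\mapsto\int\phi(z_1,z')\mu_{R_a}(dz_1)$. It outputs $[\hat U_1,\dots,\hat U_r]$, where $\hat U_a$ is the output of copy $a$. This chaser has the required type and width.

*Step 4: viability.* Fix $W'\in\mathcal E''$. After the first round, copy $a$ receives answers with exactly the law it would see on input $(R_a,W')$. In the first round, (8) and (9) show that the mean of each answer is off by at most
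$$\omega+16rNe^{-\Lambda}\le2\omega$$
for large $m$, because $e^{-\Lambda}$ decays faster than any power of $m$. The vector of all first-round means is thus off by at most $2\tau$ in Euclidean norm.

With the correct means, the copies would be independent and would all win with probability at least $e^{-rE}$. Apply (F3) to the conditional probability of this event given the first-round answers. It shows that the copies all win with probability at least $e^{-2rE-4}$. When they do,
$$\big\langle[\hat U_1,\dots,\hat U_r],\ W_K\cdots W_2[R_1O,\dots,R_rO]\big\rangle\ge cpr.$$
Replacing $[R_1O,\dots,R_rO]$ by $O'$ changes the left side by $o(pr)$. So the new chaser wins at level $c/2$ with probability at least $\mathsf h(\mathcal E'')e^{-2rE-4}=e^{-o(mpr)}$. ∎

**Lemma 10 (Eliminating a round).** *Let $K,t\ge1$. A viable chaser of type $(K,t,D)$ yields a viable chaser of type $(K,t-1,0)$ with the same width.*

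*Proof.* Apply Lemma 6 to the set $A$ in (7), obtaining $A'$. For the first-round queries $\phi_i$, put $b_i=\mu_{A'}\phi_i$. For large $m$ we have $2pSe^{-\Lambda}\le1/2$. By a union bound, at least half of $A'$ satisfies
$$|\mu_W\phi_i-b_i|\le\delta^{D+1}\quad\text{for all }i.$$
The new chaser generates the first-round answers itself, as independent $N(b_i,\tau^2)$ variables, and then follows the old chaser. By (F3), it wins with probability at least
$$\tfrac12e^{-2E-1}\cdot e^{-2E}\cdot\exp\big(-pS\delta^{2(D+1)}/\tau^2\big).$$
By (6), this is $e^{-o(mp)}$. ∎

**Proof of Lemma 7.** Suppose the conclusion fails. After passing to a subsequence and possibly negating $\hat u$, we have a viable chaser of type $(K,T,0)$ and width $1$.

Apply Lemma 9 $D$ times and then Lemma 10 once, and repeat this $T$ times. The width never exceeds $r^{TD}=o(m)$. Since $K>TD$, at least two rotations remain whenever Lemma 9 is used. We obtain a viable chaser of some width $p$ that makes no queries and has at least one hidden rotation.

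The product $V$ of its hidden rotations is Haar distributed and independent of its output $\hat U$. The function $V\mapsto\langle\hat U,VO\rangle$ has mean zero and is $\sqrt p$-Lipschitz. By (F2), the chaser wins at level $c$ with probability at most $e^{-c^2mp/C_0}$. This contradicts viability. ∎

### A.4 Lemmas for the Upper Bounds

**Lemma 11.** *Let $U\in\mathbb R^d$ be a function of one machine's samples. Suppose $(\mathbb E\|U\|^q)^{1/q}\le C_qM$ for all $q\ge2$, where $M$ is known and $C_q$ does not depend on $d$. For every fixed $\zeta>0$, one round of $d$ queries gives $\bar U$ with $\|\bar U-\mathbb EU\|\le2Md^\zeta P^{-1/2}$, with probability $1-o(1)$.*

*Proof.* Draw a Haar orthogonal matrix $\Omega$, and put $X_i=\sqrt d\,(\Omega U)_i/M$. Over $\Omega$ and the samples together, $\mathbb E|X_i|^q=O_q(1)$. Query $X_i/d^\zeta$, clipped to $[-1,1]$, for each $i$. From the answer vector $a$, form $\bar U=Md^{\zeta-1/2}\Omega^\top a$.

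By (1), the errors in the answers contribute at most $Md^\zeta P^{-1/2}$. The bias from clipping has expected squared norm at most
$$\frac{M^2}d\sum_i\mathbb E\big[X_i^2\mathbf 1\{|X_i|>d^\zeta\}\big]=O_q\big(M^2d^{-\zeta(q-2)}\big).$$
Take $q$ large and apply Markov's inequality. ∎

For both algorithms it suffices to show that, uniformly over the instance and over $w_{t-1}$ in the projection ball, the update before projection equals
$$w^*+\chi_t(H)(w_{t-1}-w^*)+o(1)\tag{10}$$
with probability $1-o(1)$. The error-free iterates lie in the ball, and $\Pi$ is nonexpansive. Induction on $t$ then gives $w_T-w^*=-\chi(H)w^*+o(1)$ in probability. Since $w_T$ is bounded, the risk is $\int\chi^2d\nu+o(1)$.

**Proof of Lemma 3.** Let $U$ be a machine's final iterate. The batches are independent and $\nabla L(w)=H(w-w^*)$, so
$$\mathbb EU=w^*+\chi_t(H)(w_{t-1}-w^*).$$
By (A3) and Cauchy–Schwarz, each coordinate of a single-sample gradient at $w$ has $L^q$ norm $O_q(1+\|w\|)$. Apply the Marcinkiewicz–Zygmund inequality to each coordinate, and Minkowski's inequality to the sum of squares. The Euclidean norm of a mini-batch gradient at $w$ then has $L^q$ norm $O_q\big((1+\|w\|)\sqrt{d/k}\big)$.

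Iterating over the $D$ steps shows that Lemma 11 applies with $M=(d/k)^{D/2}$. Since $D(1-\alpha)<\beta$, a small $\zeta$ gives (10). ∎

**Proof of Lemma 4.** For $X\sim N(0,\lambda)$,
$$\mathbb Ee^{\mathrm i\theta X^2/2}=(1-\mathrm i\theta\lambda)^{-1/2},\qquad\mathbb E\big[X^2e^{\mathrm i\theta X^2/2}\big]=\lambda(1-\mathrm i\theta\lambda)^{-3/2}.$$
In the eigenbasis of $H$, off-diagonal terms vanish by symmetry. The label noise is independent and centered. This proves (4).

For $|\theta|\le D/\sqrt d$, the denominator in (4) has modulus
$$\prod_i(1+\theta^2\lambda_i^2)^{-1/4}\ge e^{-D^2\kappa^2/4}.$$
Two queries estimate it to within $O(P^{-1/2})$. Lemma 11 applies to the real and imaginary parts of the numerator, with $M=\sqrt d$. Thus, with probability $1-o(1)$,
$$\|\hat\rho_l-\rho(l/\sqrt d)\|=O(d^{1/2+\zeta}P^{-1/2})\quad\text{for all }l<D.$$

Now apply the identity
$$\sum_{l=0}^j(-1)^{j-l}\binom jl\frac1{1-lu}=\frac{j!\,u^j}{\prod_{l=0}^j(1-lu)}$$
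with $u=\mathrm iH/\sqrt d$. It gives
$$\|z_j-H^j\nabla L(w_{t-1})\|=O\big(d^{-1/2}+d^{(j+1)/2+\zeta}P^{-1/2}\big).$$
Since $j+1\le D<\beta$, this is $o(1)$ for small $\zeta$. Equation (10) follows. ∎

### A.5 Main Results

#### A.5.1 The hard instances

Let $\nu$ have $K$ atoms, and put $c^2=\int\lambda\,d\nu$. The Lanczos process gives a symmetric tridiagonal $K\times K$ matrix $J$ whose spectral measure at $e_1$ is $\lambda\,d\nu(\lambda)/c^2$. Its subdiagonal entries are nonzero, and its eigenvalues are the atoms of $\nu$.

Put $a=cJ^{-1}e_1$. Then $a^\top Jf(J)a=\int f\,d\nu$ for every function $f$. For $n\le K$, the vectors $Ja,\dots,J^na$ span the same space as $e_1,\dots,e_n$. Hence
$$\min_{a'\in\mathrm{span}(e_1,\dots,e_n)}\|a'-a\|_J^2=\mathrm{CG}_n(\nu).\tag{11}$$

Let $m=\lfloor d/K\rfloor$. Leftover coordinates of $x$ are independent standard Gaussians with coefficient zero in $w^*$, and we omit them from the notation. For $W\in SO(m)^K$, put
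$$V_j=W_j\cdots W_1,\qquad v_j=V_je_1,\qquad V=\mathrm{diag}(V_1,\dots,V_K),$$
and define
$$H=V(J\otimes I_m)V^\top,\qquad w^*=(a_1v_1,\dots,a_Kv_K).\tag{12}$$
This pair satisfies (A1) and has profile $\nu$. The matrix $H$ is block tridiagonal, with $H_{jj}=J_{jj}I$ and $H_{j,j-1}=J_{j,j-1}W_j$. Also $Hw^*=(cW_1e_1,0,\dots,0)$.

We may assume that any estimator satisfies $\|\hat w\|\le2$, since otherwise replacing it by $0$ lowers its error. Write $\hat w_j$ for its $j$-th block, and put $\hat a_j=\langle\hat w_j,v_j\rangle$. The space of vectors whose $j$-th block is a multiple of $v_j$ for every $j$ is invariant under $H$. Therefore
$$\|\hat w-w^*\|_H^2\ge\|\hat a-a\|_J^2.$$
Combining this with (11), for $W\sim\mathsf h$ we have
$$\hat a_j\to0\text{ in probability for all }n<j\le K\quad\Longrightarrow\quad\liminf_{d\to\infty}\mathbb E\|\hat w-w^*\|_H^2\ge\mathrm{CG}_n(\nu).\tag{13}$$
For $n\ge K$ the conclusion is trivial, because $\mathrm{CG}_n(\nu)=0$.

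To generate data, we use the tridiagonal matrix
$$\tilde J_\sigma=\begin{pmatrix}1+\sigma^2&ce_1^\top\\ce_1&J\end{pmatrix},$$
indexed by $0,\dots,K$. The Schur complement of $J$ in it is $\sigma^2$.

#### A.5.2 Proof of Theorem 1 and Corollary 2

*Lower bound.* Since $\sigma>0$, there is $s_1>0$ with $\tilde J_\sigma-s_1^2I\succ0$. The Cholesky factor $G$ of this matrix is lower bidiagonal, with nonzero subdiagonal entries. For independent $g_j,\xi_j\sim N(0,I_m)$, define
$$x_0=G_{00}g_0+s_1\xi_0,\qquad x_j=G_{jj}g_j+G_{j,j-1}W_jg_{j-1}+s_1\xi_j\quad(1\le j\le K).$$
Put $x=(x_1,\dots,x_K)$ and $y=\langle x_0,e_1\rangle$. These are jointly Gaussian, with
$$\mathbb Exx^\top=H,\qquad\mathbb E\,yx=Hw^*,\qquad\mathbb Ey^2=1+\sigma^2.$$
So they form the Gaussian instance given by (12).

Let $s=\min_js_1/|G_{j,j-1}|$. A sample $(x,y)$ can be generated from the independent pairs $(g_{j-1},W_jg_{j-1}+s\xi_j')$, $1\le j\le K$, where the $\xi'_j$ are standard Gaussian. This uses only additional independent Gaussians and requires no knowledge of $W$. Averaging over the additional randomness turns every query of the scheme into a query to $\mu_W$, with the same mean and with values in $[-1,1]$.

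Answer each query by its mean plus independent $N(0,\tau^2)$ noise, where $\tau=P^{-1/2}/\log d$. Truncating the noise so that (1) holds changes the interaction with probability $o(1)$. It therefore changes the expected error by $o(1)$.

Fix $j>TD$. Treat $W_{j+1},\dots,W_K$ as internal randomness of the procedure, and apply Lemma 7 to $W_1,\dots,W_j$ with $\hat u=\hat w_j/2$. This shows that $\hat a_j\to0$ in probability. By (13), the risk averaged over $W$ is at least $\mathrm{CG}_{TD}(\nu)-o(1)$. Hence so is the worst-case risk.

For the Chebyshev bound, let $n=TD$. If $n=0$, any $\nu$ will do. Otherwise, let $\lambda_0,\dots,\lambda_n$ be the extremal points on $[1,\kappa]$ of the shifted Chebyshev polynomial of degree $n$, and let $\ell_i$ be their Lagrange basis polynomials. Both $\ell_i(0)$ and the Chebyshev values at $\lambda_i$ alternate in sign. Interpolation therefore gives
$$Z:=\sum_i|\ell_i(0)|=\mathrm{Ch}_n(\kappa)^{-1/2}.$$
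Put $\nu(\{\lambda_i\})=|\ell_i(0)|/Z$. If $\deg\chi\le n$ and $\chi(0)=1$, then
$$1=\sum_i\ell_i(0)\chi(\lambda_i)\le Z\Big(\int\chi^2d\nu\Big)^{1/2}.$$
Thus $\mathrm{CG}_n(\nu)\ge\mathrm{Ch}_n(\kappa)$.

*Upper bound.* If $D=0$, output $0$. Otherwise let $n=TD$.

For $n<K$, the polynomial attaining $\mathrm{CG}_n(\nu)$ is a multiple of the $n$-th orthogonal polynomial of $\lambda\,d\nu$, so its roots lie in $[1,\kappa]$. Take their reciprocals as step sizes. For $n\ge K$, take the reciprocals of the atoms and pad with zeros. For the worst-case statement, take the reciprocals of the Chebyshev roots, so that $\chi^2\le\mathrm{Ch}_n(\kappa)$ on $[1,\kappa]$.

Since $\beta/(1-\alpha)$ is not an integer, $D(1-\alpha)<\beta$. If $\alpha>0$, then $k\ge D$ for large $d$ and Lemma 3 applies. If $\alpha=0$, Lemma 4 applies. This proves Theorem 1.

Corollary 2 follows by applying the theorem to each $T\le\lceil n_\varepsilon/D\rceil$. ∎

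#### A.5.3 Proof of Theorem 5

*Upper bound.* Run Algorithm 1 with $D=k$ and $P=d^{k+1}$, rounding each machine's query values to multiples of $1/P$. The $d$ sums occupy $O(d\log d)$ bits. By Hoeffding's inequality, all averages are within $P^{-1/2}\log d$ of the true means with probability $1-o(1)$. Lemma 3 then applies with $\alpha=0$ and $\beta=k+1$.

*Lower bound.* Write $\tilde J_0=GG^\top$ with $G$ lower bidiagonal, by taking a limit point of the Cholesky factors of $\tilde J_\sigma$ as $\sigma\to0$. Draw $l$ uniformly from $\{0,\dots,K\}$ and draw $g\sim N(0,I_m)$. Put
$$x_j=\sqrt{K+1}\,\big(G_{jj}\mathbf 1\{l=j\}\,g+G_{j,j-1}\mathbf 1\{l=j-1\}\,W_jg\big),$$
with the second term absent for $j=0$. Again let $x=(x_1,\dots,x_K)$ and $y=\langle x_0,e_1\rangle$.

The second moments are those of Section A.5.2 with $\sigma=0$. Hence (12) holds and $y=\langle w^*,x\rangle$ almost surely. The law is a mixture of centered Gaussians with bounded covariances, so (A3) holds with $\Gamma$ depending only on $\nu$.

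Each sample depends on at most one rotation. Fix the scheme's randomness and all the pairs $(l,g)$. The sum received in a round then has the form
$$\sum_{I\subseteq\{1,\dots,K\},\ |I|\le k}f_I\big((W_i)_{i\in I}\big),\tag{14}$$
where the group-valued functions $f_I$ are determined by the earlier sums.

Define an *exact chaser* of type $(K,t,\ell)$ and width $p$ as in Section A.3, with its queries replaced as follows. In each round it receives one sum of the form (14), in a group of size at most $2^{pB}$. In the first round, only sets with $|I|\le k-\ell$ are allowed. Put $r=\lceil m^{1/(2Tk)}\rceil$, so that $r^{Tk}=o(m)$ and $B=o(mr)$.

We claim that Lemma 9 holds for exact chasers with $\ell<k$. Fix the chaser's randomness, and let its winning set have measure $e^{-E}$, where $E=o(mp)$. By Jensen's inequality, the tuples $(R_1,\dots,R_r,W')$ for which it wins on every $(R_a,W')$ have measure at least $e^{-rE}$. Fix $R_1,\dots,R_r$ and $O'$ by Lemma 8.

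The part of the first sum with $1\notin I$ depends only on $W'$. Restrict the section from Lemma 8 to the most likely value of this part. This costs a factor of at most $2^{pB}=e^{o(mpr)}$ in measure.

Now run $r$ copies of the chaser, substituting $R_a$ for $W_1$ in copy $a$ and using the fixed value for the common part. Their sums together form one sum in the product group. Each remaining first-round term depends on at most $k-\ell-1$ hidden rotations. All copies win on the restricted section. As in Step 4 of Lemma 9, the combined chaser is viable with frame $O'$. This proves the claim.

When $\ell=k$, the first sum is a constant and its round can be deleted. The induction in the proof of Lemma 7 therefore applies with $k$ in place of $D$. It shows that $\hat a_j\to0$ in probability for every $j>Tk$. The theorem follows from (13). ∎
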